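\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\map}{\mathrm{MAP}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\til}{\mathrm{til}}
\newcommand{\sP}{\#\mathrm{P}_1}

\title{Lifted Inference beyond Two Variables:\\ A Prefix Dichotomy for Weighted Sums of GFODDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized First Order Decision Diagrams (GFODD) replace the quantifiers of logic by the operators max, min, sum, average and product. Hescott and Khardon asked for the complexity of summing such a diagram over all interpretations with $n$ objects, a problem that generalizes lifted probabilistic inference. We study the weighted form of this problem, in which a product of diagrams is fixed and the input consists of $n$ in unary and one weight per predicate. We give a complete classification by aggregation prefix: either all diagrams with the given prefixes can be summed in polynomial time, or some choice of diagrams is $\sP$-hard. For first order prefixes the boundary lies between two and three variables, but here it does not. Every three-variable diagram of the form $\prod_x\sum_y\sum_z$ can be summed in polynomial time, even when it is multiplied by a two-variable Markov logic network or a two-variable first order sentence. This gives a new liftable class for weighted model counting. A second factor of the same form, or one more inner sum, allows $\sP$-hard problems, and so does the two-variable prefix $\max_x\sum_y$.
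\end{abstract}

\section{Introduction}

Lifted inference aims to sum over the possible worlds of a relational model without listing them. The model is fixed, the number $n$ of objects varies, and the model is called \emph{liftable} if the sum can be found in time polynomial in $n$ \cite{VdB11}. Weighted model counting is liftable for two-variable logic \cite{VdB11,VMD14}, also with counting quantifiers \cite{Kuz21}, and it is $\sP$-hard for a sentence with three variables \cite{BVGS15}. Kuusisto and Lutz \cite{KL18} showed that hardness occurs for every quantifier prefix of length at least three. Some classes with more variables are liftable, such as the uniform one-dimensional fragment \cite{KL18} and the classes of \cite{KKVP16}, but these restrict how atoms may share variables.

This paper studies the same question for GFODDs, a representation developed for decision theoretic planning \cite{WJK08,JKK11}. A GFODD $B$ applies a sequence of numerical aggregation operators to a quantifier free expression, and so assigns a value $\map_B(I)$ to each interpretation $I$. Hescott and Khardon \cite{HK15} determined the complexity of evaluation, and of satisfiability and equivalence on bounded domains, when the operators are max and min. Among their open problems are the treatment of sum, product and average, and the computation of
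\[ \sum_{I}\map_B(I) \]
over all interpretations with $n$ objects, where $B$ combines a query with a model such as a Markov logic network \cite{RD06}. The connection between such expressions and lifted inference is developed in \cite{KS17}. Quantified Markov logic networks \cite{GJK18} use the same mixture of max, min and average.

We classify this problem when the diagrams are fixed and each predicate has a weight that is part of the input. To accommodate both a query and a model we allow a product of several diagrams. Write $\Sigma$ and $\Pi$ for sum and product; average behaves like sum. The \emph{core} of a prefix is the word that remains after its leading $\Sigma$'s are deleted. Call a core \emph{pairwise} if it has length at most one or is one of
\[ \max\max,\quad \max\min,\quad \min\max,\quad \min\min,\quad \Pi\max,\quad \Pi\min,\quad \Pi\Pi,\quad \Pi\Sigma . \]
These are the cores that yield to known two-variable methods. Our results are as follows.

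(1) A product of diagrams is liftable if all its cores are pairwise, except possibly one that is $\Pi\Sigma\Sigma$. There is no restriction on the atoms. The exceptional core can also be $\Pi\Sigma^{k-1}$ for any $k$, provided that each atom other than an equality uses at most one, or at least $k-1$, of its $k$ variables.

(2) Each of the four remaining cores of length two, $\max\Sigma$, $\min\Sigma$, $\max\Pi$ and $\min\Pi$, has a $\sP$-hard diagram. The first of these is the max-average form used in the planner of \cite{JKTRF13}.

(3) Every core of length at least three other than $\Pi\Sigma\Sigma$ has a $\sP$-hard diagram, and there is a $\sP$-hard product of two $\Pi\Sigma\Sigma$ diagrams.

Together these settle every list of prefixes (Theorem~\ref{thm:main}). The algorithms cover unit weights as a special case. The reductions vary the weights, as is usual in this area \cite{KKKWW25}, and we do not claim hardness for unit weights.

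The main contribution is (1). It implies, for example, that the expectation of $\prod_v t(v)$ in the random graph $G(n,p)$, where $t(v)$ counts the triangles through $v$, can be computed exactly in polynomial time. The reason is a counting argument. When the product is expanded, each vertex picks a triangle, and two triangles are dependent only if they share an edge. A connected family of $t$ triangles spans at most $t+2$ vertices. It also spans at least $t$, since each triangle contains the vertex that picked it. Such a family is therefore nearly a tree. A cumulant expansion reduces the whole sum to these families, although the union of all the chosen triangles can have large treewidth.

The proofs use several earlier ideas. Cancellation by negative weights is from \cite{VMD14}, and interpolation of cardinalities is from \cite{Kuz21}. Zou, Wang, Chang, Wang and Ku\v{z}elka \cite{ZWCWK26} showed that labeled graphs of bounded treewidth with a monadic second order property can be counted in polynomial time. We need a version with weights that depend on degrees, and include a proof of that version. For prefixes over max and min alone, (3) corresponds to the hardness result of \cite{KL18}. Our first reduction is close to Ku\v{z}elka's hardness proof for two-variable logic with a unary function \cite{Kuz26}.

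Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:easy} develops the algorithm. Section~\ref{sec:hard} gives the reductions and completes the classification, and the last section discusses what remains open.

\section{GFODDs and the Summation Problem}\label{sec:prelim}

\subsection{Syntax and Semantics}

A signature has finitely many predicates and constants. An atom is an equality or a predicate whose arguments are variables and constants. A GFODD $B$ consists of a list of variables $x_1,\ldots,x_k$, an aggregation operator for each, and a decision diagram that tests atoms and has non-negative rational leaves. The word formed by the operators is the \emph{prefix} of $B$.

An interpretation $I$ and a valuation of the variables select a leaf, whose value we write as $B(x_1,\ldots,x_k)$. The number $\map_B(I)$ is obtained by aggregating over all values of $x_k$, then of $x_{k-1}$, and so on. Our diagrams are fixed, so their size and node ordering play no role: any non-negative rational function of finitely many atoms can be written as a sorted diagram. We write $[\varphi]$ for the 0/1 value of a condition $\varphi$, and $[n]$ for $\{1,\ldots,n\}$.

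Scaling the arguments of any of our operators by $\lambda>0$ scales its result by $\lambda$ or by $\lambda^n$. Replacing average by sum therefore multiplies $\map_B(I)$ by a known power of $n$. From now on prefixes are words over $\{\max,\min,\Sigma,\Pi\}$.

\subsection{Complexity Theory Notation}

The class $\sP$ consists of the functions that count the accepting paths of a nondeterministic polynomial time machine with unary input \cite{Val79}. A problem is \emph{$\sP$-hard} if every such function can be computed in polynomial time with an oracle for the problem. A polynomial time algorithm for a $\sP$-hard problem would imply $\mathrm{E}=\mathrm{NE}$ (see \cite[Corollary 2.1]{KKKWW25}).

\subsection{Computational Problems}

Let ${\cal I}_n$ be the set of interpretations with domain $[n]$, and let $|R^I|$ be the number of true ground atoms of $R$ in $I$.

\begin{definition}[GFODD Summation]
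Fix diagrams $B_1,\ldots,B_r$. Given $n\geq 1$ in unary and a positive rational weight $w_R$ for each predicate $R$, return
\[ Z(n,w)=\sum_{I\in{\cal I}_n}\ \prod_R w_R^{|R^I|}\ \prod_{j=1}^r\map_{B_j}(I). \]
The list $B_1,\ldots,B_r$ is \emph{liftable} if this takes polynomial time, and \emph{hard} if it is $\sP$-hard.
\end{definition}

It is convenient to allow \emph{finite-valued symbols}. Each ground instance of such a symbol takes one of $d$ values, and value $i$ has weight $\gamma_i$.

\begin{lemma}\label{lem:interp}
For fixed $n$, the function $Z$ is a polynomial in the weights, and all its coefficients can be found in polynomial time with an oracle for $Z$. Finite-valued symbols can be replaced by predicates of the same arity without changing any prefix.
\end{lemma}
\begin{proof}
The number of weights is fixed and the degree is polynomial in $n$, so interpolation gives the coefficients. Represent a symbol with $d$ values by predicates $R_1,\ldots,R_{d-1}$. The value is the least $i$ for which $R_i$ holds, or $d$ if there is none. With $w_{R_i}=\gamma_i/(\gamma_{i+1}+\cdots+\gamma_d)$, the assignments that represent $i$ have total weight $\gamma_i/\gamma_d$. The two sums thus differ by a known factor.
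\end{proof}

In particular, we may restrict the sum to interpretations with prescribed cardinalities, and we may insert signs $(-1)^{|R^I|}$.

\section{The Liftable Diagrams}\label{sec:easy}

A variable that is summed at the front of a prefix can be replaced by a fresh constant, since the sum over interpretations ranges over the values of constants. In this section we therefore assume that every prefix equals its core. We first put the pairwise cores in a common form, then give a counting tool, and then prove the main algorithmic result.

Let $\tp_I(x,y)$ list the truth values of all atoms over $x$, $y$ and the constants. A function $F$ on interpretations is \emph{pairwise} if there is a fixed finite set $K$ of tags, and a list of triples $(\alpha,\lambda,g)$ computable in time polynomial in $n$, such that for all $I\in{\cal I}_n$
\begin{equation}\label{eq:pairwise}
F(I)=\sum_{(\alpha,\lambda,g)}\alpha\sum_{\chi}\ \prod_{x,y\in[n]}g\big(\chi(x),\chi(y),\tp_I(x,y)\big).
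\end{equation}
Here $\alpha$ is rational, $g$ is a table of rationals, and $\chi$ ranges over the maps $[n]\to K$ that use each tag $i$ exactly $\lambda_i$ times. Negative numbers are allowed.

\begin{lemma}\label{lem:pairwise}
If $B_1,\ldots,B_r$ have pairwise cores then $\prod_j\map_{B_j}$ is a pairwise function.
\end{lemma}
\begin{proof}
The product of two pairwise functions is pairwise, using pairs of tags. So consider one diagram $B$. By adding unused max variables we may assume that its core has length two. The core $\Pi\Pi$ already has the required form.

Suppose that the second operator is max. For each leaf value $v$,
\[ \big[\max\nolimits_yB(x,y)=v\big]=\prod_y[B(x,y)\leq v]-\prod_y[B(x,y)<v]. \]
Tag each $x$ with a value $v$ and with one of these two terms. The tag counts determine both the sign and the result of the outer operator, and $\alpha$ is their product. The case of min is symmetric.

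Finally, $\prod_x\sum_yB(x,y)$ is the coefficient of $t^n$ in
\[ \prod_x\Big(\prod_y\big(1+tB(x,y)\big)-1\Big). \]
This coefficient is a linear combination of the values at $t=0,\ldots,n^2$, with multipliers that do not depend on $I$. For each such $t$, expand the outer product and tag $x$ with the term it selects.
\end{proof}

The counting tool concerns \emph{marked graphs}. These are directed graphs in which each vertex has one mark and each arc has one label, both from fixed finite sets. Loops are allowed, as are parallel arcs with different labels. Connectivity and treewidth refer to the underlying undirected graph. Let $\delta(v)$ consist of the mark of $v$ and the number of arcs of each label that enter $v$. We abbreviate monadic second order logic by MSO. The next lemma is a variant of the counting theorem of \cite{ZWCWK26}; its proof uses the decomposition of \cite{ACP87}.

\begin{lemma}\label{lem:tw}
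Fix an integer $d$ and an MSO sentence $\varphi$. Given $N$ in unary, the number of vertices with each mark, and a table $\omega$ of rationals, one can compute in polynomial time
\[ \sum_G\ \prod_{v}\omega(\delta(v)), \]
where $G$ ranges over the connected marked graphs on $[N]$ that have the given mark counts, have treewidth at most $d$, and satisfy $\varphi$.
\end{lemma}
\begin{proof}
A \emph{fragment} is a graph with a tuple $\beta$ of distinct unmarked \emph{boundary} vertices. Its other vertices are marked and form its \emph{interior}, and every arc has an interior endpoint. Its weight is the product of $\omega(\delta(v))$ over the interior. A fragment is a \emph{piece} if $|\beta|\leq d$, the interior is nonempty and connected, no boundary vertex is isolated, and the treewidth is at most $d$ after $\beta$ is made a clique. The graphs we want are pieces with empty boundary.

\paragraph{Good vertices:}
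Let $C$ be the interior of a piece. Call $v\in C$ \emph{good} if every component $C'$ of $C-v$, together with its incident arcs, is a piece whose boundary is its neighborhood $N(C')\subseteq\beta\cup\{v\}$.

Every piece has a good vertex. To see this, make $\beta$ a clique and extend the graph to a chordal graph with cliques of size at most $d+1$. This graph has a perfect elimination ordering that ends with $\beta$. In such an ordering, two vertices are adjacent if they are joined by a path whose inner vertices precede both \cite{RTL76}. Let $v$ be the last vertex of $C$, and let $u$ be the last vertex of a component $C'$ of $C-v$. Every vertex of $N(C')$ is then a later neighbor of $u$. Hence $N(C')$ is a clique of size at most $d$ in the chordal graph, and $C'$ gives a piece.

\paragraph{Profiles:}
Having treewidth at most $d$ is expressible in MSO, by finitely many excluded minors \cite{CE12}, and hence so is being good. Let $q$ bound the quantifier ranks of this formula and of $\varphi$. The \emph{type} of a graph with distinguished vertices is the set of MSO formulas of rank at most $q$ that it satisfies. There are finitely many types. If two graphs overlap only in vertices that are distinguished in both, the type of their union is determined by their types \cite{Mak04}.

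The \emph{profile} of a fragment $G$ consists of the type of $(G,\beta)$ and, for each type, the number of interior vertices $u$ for which $(G,\beta,u)$ has that type. With $|\beta|\leq d+1$ there are polynomially many profiles. A profile determines the mark counts, the truth of $\varphi$, and the number of good vertices. By the composition property, fixed finite tables give the effect on profiles of three operations:
\begin{itemize}
\item adding isolated boundary vertices;
\item taking the union of fragments with the same boundary and disjoint interiors;
\item \emph{closing} the last boundary vertex $v$, which means marking it, adding a chosen set of arcs between $v$ and boundary vertices (including loops), and moving $v$ to the interior.
\end{itemize}
In the last operation, the profile and the choices made also determine $\delta(v)$.

\paragraph{The recursion:}
By induction on $j$ we compute, for each boundary length and profile, the total weight of the pieces with interior $[j]$. A piece with boundary $\beta$ and a chosen good vertex $v$ arises in exactly one way as follows. Take a possibly empty set of pieces with disjoint interiors, whose boundaries are subsequences of $(\beta,v)$ that contain $v$. Pad their boundaries to $(\beta,v)$, form the union, and close $v$.

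Conversely, this construction always gives a connected interior. It also meets the treewidth bound, because the tree decompositions of the smaller pieces can be attached to the bag $\beta\cup\{v\}$. So it gives a piece in which $v$ is good, unless a vertex of $\beta$ is isolated. The profile shows whether this happens, and we discard those cases.

The total weights of unions with $j'$ interior vertices are found by splitting off the piece that contains the least interior vertex. If that piece has $i$ interior vertices, they can be chosen in $\binom{j'-1}{i-1}$ ways. We take the unions with $j-1$ interior vertices, close $v$ in all ways, and multiply by $\omega(\delta(v))$ and by the $j$ choices for the name of $v$. Each piece has now been counted once for each of its good vertices. That number is positive and is determined by the profile, so we divide by it.

After clearing denominators, each table entry is a sum of $2^{O(N^2)}$ products of at most $N$ input numbers. All entries therefore have polynomial length.
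\end{proof}

We can now define the new liftable class.

\begin{definition}
A diagram is \emph{nearly full} if its core is $\Pi\Sigma^{k-1}$ for some $k\geq2$, and each atom other than an equality contains at most one, or at least $k-1$, of the $k$ variables of the core.
\end{definition}

For $k=3$ the condition on atoms always holds, so every diagram with core $\Pi\Sigma\Sigma$ is nearly full.

\begin{theorem}\label{thm:easy}
A list that consists of diagrams with pairwise cores and at most one further nearly full diagram is liftable.
\end{theorem}
\begin{proof}
Let $B$ be the nearly full diagram, with variables $x,y_1,\ldots,y_{k-1}$. If there is none, use $\prod_x\sum_y[x=y]$, whose value is 1. Let $h$ be the number of constants. By Lemma~\ref{lem:pairwise} the other diagrams can be replaced by a single term $(\alpha,\lambda,g)$ of (\ref{eq:pairwise}). We write the resulting sum as an expectation, expand it into connected parts, and show that Lemma~\ref{lem:tw} applies to these parts.

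\paragraph{Reduction to an expectation:}
An object is \emph{named} if some constant denotes it. The \emph{support} of a ground atom is the set of its unnamed arguments. The \emph{color} of an object $v$ is the pair $(\chi(v),\tp_I(v,v))$. Fixing all colors amounts to fixing $\chi$, the constants, and all atoms whose support has size at most one. The remaining sum depends only on the number $\nu_c$ of objects of each color $c$. There are polynomially many consistent vectors $\nu$, and each occurs a multinomial number of times. We may therefore fix the colors.

For a set $S$ of at least two unnamed objects, let its \emph{state} $\xi_S$ list the truth values of the atoms with support $S$. Only pairs, and sets no larger than the maximum arity, need to be considered. Once $S$ is listed in some order, its state is an element of a fixed finite set. Apart from a factor computable from $\nu$, the remaining sum is
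\begin{equation}\label{eq:states}
\sum_{\xi}\ \prod_S\rho_S(\xi_S)\ \prod_x\sum_{y_1,\ldots,y_{k-1}}B(x,y_1,\ldots,y_{k-1}).
\end{equation}
Here $\rho_S$ collects the weights of the true atoms with support $S$ and, if $S=\{u,v\}$, the factors $g$ for $(u,v)$ and $(v,u)$. As a function of the listed state, $\rho_S$ depends only on the listed colors of $S$.

Replace every $\rho_S(a)$ by $\rho_S(a)+t$. Then (\ref{eq:states}) becomes a polynomial in $t$ of polynomial degree, and its value at $0$ can be interpolated from values of $t$ that make all these weights positive. After normalizing, we may assume that each $\rho_S$ is a probability distribution. It remains to compute the expectation of $\map_B$ when the states are independent.

\paragraph{The expansion:}
A \emph{card} with \emph{owner} $x$ consists of objects $y_1,\ldots,y_{k-1}$ and a prescribed state for each set $S$, $|S|\geq2$, that is the support of a predicate atom of $B$ under this valuation. We say that the card \emph{reads} these sets. The \emph{pattern} of the card records the equalities among $x,y_1,\ldots,y_{k-1}$, their colors, and the prescribed states. There are finitely many patterns, and each determines a leaf value, which is the weight of the card. Thus the factor of $x$ in (\ref{eq:states}) is the sum, over the cards of $x$, of the weight times the indicator that all prescribed states occur.

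For a nonzero vector $m=(m_a)$ of non-negative integers indexed by the states of $S$, define the cumulant $\kappa_S(m)$ by
\[ \sum_{m\neq0}\kappa_S(m)\prod_a\frac{z_a^{m_a}}{m_a!}=\log\sum_a\rho_S(a)e^{z_a}. \]
The values with $\sum_am_a\leq n$ can be computed in polynomial time by truncating the series. For states $(a_i)_{i\in J}$, the moment-cumulant formula \cite{Spe83} gives
\begin{equation}\label{eq:cumulant}
\mathbb{E}\prod_{i\in J}[\xi_S=a_i]=\sum_{\pi}\ \prod_{A\in\pi}\kappa_S(m_A),
\end{equation}
where $\pi$ ranges over the partitions of $J$ and $m_A$ counts the occurrences of each state in $(a_i)_{i\in A}$.

A \emph{scheme} on $X\subseteq[n]$ consists of a card for each $x\in X$ and, for each $S$, a partition of the owners whose cards read $S$. A part of this partition, together with $S$, is a \emph{block on $S$}. The weight of a scheme is the product of the weights of its cards and the cumulants of its blocks. By independence and (\ref{eq:cumulant}), $\mathbb{E}\,\map_B$ is the total weight of the schemes on $[n]$.

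A scheme is \emph{connected} if the incidence graph of its owners and blocks is connected. Every scheme on $[n]$ splits uniquely into connected schemes on the parts of a partition of $[n]$. Conversely, any choice of connected schemes on these parts forms a scheme. No compatibility condition is needed, because different blocks may lie on the same set $S$. Let $W(\mu)$ be the total weight of the connected schemes on a set $X$ with color counts $\mu$. By symmetry it does not depend on the choice of $X$. Summing over partitions, in multi-index notation,
\begin{equation}\label{eq:exp}
\mathbb{E}\,\map_B=\nu!\times\text{the coefficient of $z^\nu$ in }\exp\Big(\sum_{0\neq\mu\leq\nu}W(\mu)\frac{z^\mu}{\mu!}\Big).
\end{equation}
It therefore suffices to compute each $W(\mu)$.

\paragraph{Encoding a connected scheme:}
Choose for each block an ordering of its set $S$, and form the following marked graph. The vertices are the blocks and the objects that occur in cards. An object is marked with its color and, if it is an owner, with the pattern of its card. A block is marked with the listed colors of $S$. There are three kinds of arcs:
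\begin{itemize}
\item from an owner to each $y_i$ of its card, labeled by $i$;
\item from a block to each element of $S$, labeled by its position;
\item from an owner to each of its blocks, labeled by the prescribed state, read in the order chosen for that block.
\end{itemize}

The graphs that encode schemes are described by first order conditions. The outgoing arcs of each vertex must be those that its mark calls for, each block must have a member, and each object must occur in a card. Connectivity of the scheme is an MSO condition, and it implies that the graph is connected. Give each owner the weight of its card, each other object weight 1, and each block weight $\kappa_S(m)/|S|!$. The vector $m$ counts the arcs entering the block, so these weights have the form $\omega(\delta(v))$. The divisor $|S|!$ cancels the choice of ordering.

\paragraph{The treewidth bound:}
Let the \emph{scope} $e_x$ be the set of unnamed objects among $x,y_1,\ldots,y_{k-1}$ in the card of $x$. Since $B$ is nearly full, every set $S$ read by this card satisfies
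\begin{equation}\label{eq:full}
S\subseteq e_x\qquad\text{and}\qquad |e_x\setminus S|\leq1 .
\end{equation}
Order the owners as $x_1,\ldots,x_s$ so that each $x_i$ with $i>1$ shares a block with an earlier owner, called its \emph{parent}. By (\ref{eq:full}), the scope of $x_i$ has at most one object outside the scope of its parent. For $i>1$, call $x_i$ \emph{fresh} if its scope has an object that lies in no earlier scope, and \emph{stale} otherwise.

If $f$ owners are fresh, the scopes cover at most $k+f$ objects. They cover at least $s-h$ objects, because every unnamed owner lies in its own scope. Hence the number of stale owners is
\[ s-1-f\leq k+h-1 . \]

Let the bag of $x$ consist of $e_x$ and the blocks of $x$. By (\ref{eq:full}) it has at most $2k+1$ vertices. Arrange the bags in the tree given by the parent relation. Suppose that $x_i$ is fresh, with new object $v$. The block it shares with its parent must lie on $e_{x_i}\setminus\{v\}$. By (\ref{eq:full}), each of its other blocks lies on a set that contains $v$, and so has no earlier member. Thus every vertex in the bag of $x_i$ that occurs in an earlier bag also occurs in the bag of its parent.

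Now add to every bag the named objects of the graph and the bags of all stale owners. The property just shown then holds for every $x_i$ with $i>1$, and every arc lies within a bag. This is a tree decomposition whose bags have at most $(k+h)(2k+1)+h$ vertices, which is a constant.

\paragraph{Completing the computation:}
Fix color counts $\mu$ for the owners, color counts $\eta\leq\nu-\mu$ for the other objects that occur, and the number $b\leq(k+1)n$ of blocks. Let $N=|\mu|+|\eta|+b$. Summing Lemma~\ref{lem:tw} over the compatible mark counts gives the total weight $Y(\mu,\eta,b)$ of all encodings on $[N]$. The roles and colors can be assigned to $[N]$ in $N!/(\mu!\,\eta!\,b!)$ ways. The blocks of a scheme can be named in $b!$ ways, and these give different graphs because a block is determined by its set and its members. Hence
\[ W(\mu)=\sum_{\eta,b}\ \frac{\mu!\,\eta!}{N!}\,Y(\mu,\eta,b)\prod_c\binom{\nu_c-\mu_c}{\eta_c}. \]
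This sum and (\ref{eq:exp}) take polynomially many operations on numbers of polynomial length.
\end{proof}

The triangle example of the introduction is the product of $\prod_x\sum_y\sum_z\frac12[E(x,y)\wedge E(y,z)\wedge E(x,z)]$ with a $\min\min$ diagram stating that $E$ is symmetric and irreflexive. The theorem also has a consequence for ordinary model counting.

\begin{corollary}\label{cor:logic}
Fix a sentence $\varphi$ of two-variable logic, a quantifier free formula $\theta(x,y,z)$, and binary predicates $H$ and $V$, which may occur in both. Consider the models of $\varphi$ on $[n]$ in which $H$ and $V$ are the graphs of functions $f$ and $g$, and $\theta(x,f(x),g(x))$ holds for all $x$. Their number, with any prescribed cardinalities for the predicates, can be computed in time polynomial in $n$.
\end{corollary}
\begin{proof}
The Scott normal form of $\varphi$ is a conjunction of $\forall\forall$ and $\forall\exists$ sentences whose new predicates are determined by the old ones (see \cite{KL18}). It is thus a product of $\min\min$ and $\min\max$ diagrams. When $|H|=|V|=n$, the diagram $\prod_x\sum_y\sum_z[H(x,y)\wedge V(x,z)\wedge\theta]$ is the indicator of the remaining conditions. Apply Theorem~\ref{thm:easy} and Lemma~\ref{lem:interp}.
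\end{proof}

\section{The Hard Diagrams}\label{sec:hard}

All our reductions start from one tiling problem. A tile is a unit square with a color on each of its four edges, and adjacent tiles must agree on their common edge. A tiling of a rectangle is \emph{framed} if the edges with color 0 are exactly the outer edges.

\begin{lemma}\label{lem:tiles}
There is a finite set ${\cal T}$ of tiles, some of which are called input tiles, for which the following problem is $\sP$-hard: given $m\geq2$ and $\ell$ in unary, find the number $\til(m,\ell)$ of framed tilings of the $m\times m$ square with $\ell$ input tiles. In addition:
\begin{itemize}
\item[(T1)] no tile has color 0 on two opposite edges;
\item[(T2)] two tiles that meet in a nonzero vertical edge agree on which of their north and south edges are 0, and two tiles that meet in a nonzero horizontal edge agree on which of their east and west edges are 0.
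\end{itemize}
\end{lemma}
\begin{proof}
By \cite[Lemma 3.2]{KKKWW25} there is a fixed alphabet, with horizontal and vertical compatibility relations, for which it is $\sP$-hard to count the compatible $m\times m$ arrays whose first row is $t_1t_2t_3^{\ell}t_4^{m-\ell-2}$. Decorate each letter with the borders of the square on which it lies and, in the first row, with the one of the four segments to which it belongs. Correct decoration is a condition on adjacent letters. Color each inner edge with the pair of decorated letters on its two sides, and each outer edge with 0. The input tiles are those of the third segment.
\end{proof}

We treat the longer cores first, since their reductions are more direct.

\begin{theorem}\label{thm:long}
Every core of length at least three that has at least two operators different from $\Sigma$ is the prefix of a hard diagram.
\end{theorem}
\begin{proof}
Let $x$ be the first variable, let $z$ be another variable whose operator is not $\Sigma$, and let $y$ be a third variable. We use binary predicates $H,S,L$, a unary predicate $\mathit{Last}$, and a binary symbol $T$ with values in ${\cal T}$.

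\paragraph{The construction:}
Let $\theta(x,y,z)$ be the conjunction of the following conditions.
\begin{itemize}
\item[(a)] $H(z,y)$ implies $z=x$.
\item[(b)] $L(x,x)$ is false, and $L(z,y)$ holds iff $\neg\mathit{Last}(x)\wedge(L(z,x)\vee z=x)$.
\item[(c)] The east color of $T(x,z)$ is the west color of $T(y,z)$, and the north color of $T(z,x)$ is the south color of $T(z,y)$. Each of these colors is 0 iff $\mathit{Last}(x)$.
\end{itemize}
Every variable other than $x$ and $z$ has a \emph{guard}. The guard of $y$ is $H(x,y)$, and the guard of any other variable $v$ is $v=x$. If all guards hold, the diagram returns $[S(x,z)\wedge\theta(x,y,z)]$. Otherwise let $v$ be the first variable whose guard fails. Let $e_v=0$ if its operator is max or $\Sigma$, and $e_v=1$ if it is min or $\Pi$. The diagram returns $e_v\prod_u[u=x]$, where $u$ ranges over the summed variables after $v$. Aggregating this value over the variables after $v$ gives $e_v$.

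\paragraph{Correctness:}
Take $n=m$, restrict to $|H|=m$, $|\mathit{Last}|=1$ and $\ell$ input tiles, and insert the sign $(-1)^{|S|}$. If some $x$ has no $H$-successor, the value does not depend on the atoms $S(x,z)$, and the signed sum over $S$ is zero. We may thus assume that $H$ is the graph of a function $f$. Each guard then holds for exactly one object, and $e_v$ is neutral for the operator of $v$ on 0/1 values. So the diagram applies the operators of $x$ and $z$, each acting as a conjunction or a disjunction, to the bits $[S(x,z)\wedge\theta(x,f(x),z)]$.

If $\theta(x,f(x),z)$ fails for some pair, the signed sum again vanishes. Otherwise it equals, up to a sign that depends only on $m$, the top coefficient of the multilinear polynomial of this Boolean function of $S$. Conjunction and disjunction have top coefficient $\pm1$, and so does their composition on disjoint variables. Up to a known sign, we have therefore counted the choices of $f,L,\mathit{Last},T$ for which $\theta(x,f(x),z)$ always holds.

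By (a), $f$ is a permutation. On a cycle of $f$ that avoids $\mathit{Last}$, condition (b) would make $L(x,f(x))$ true and carry this around the cycle to $L(x,x)$, which is false. So $f$ is a single cycle. Together with $\mathit{Last}$ it defines a linear order, and (b) forces $L$ to be that order. By (c), $T$ is a framed tiling. The count is therefore $m!\,\til(m,\ell)$.
\end{proof}

The next result shows that Theorem~\ref{thm:easy} cannot be extended to two nearly full diagrams, or to any other number of variables per atom. The reduction rests on the fact that a triangulated torus has two triangles per vertex.

\begin{theorem}\label{thm:torus}
There is a hard pair of diagrams with prefix $\Pi\Sigma\Sigma$, and a hard diagram with prefix $\Pi\Sigma\Sigma\Sigma$. For $2\leq s\leq k-2$ there is a hard diagram with prefix $\Pi\Sigma^{k-1}$, using one constant, in which each atom other than an equality has either one or $s$ variables.
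\end{theorem}
\begin{proof}
Each object carries a tile, given by a unary symbol. Let $\eta(x,y)$ say that the east color of $x$ is the west color of $y$, and that $x$ and $y$ agree on whether their south color is 0. Let $\eta'(x,z)$ say that the north color of $x$ is the south color of $z$, and that $x$ and $z$ agree on whether their west color is 0. Define
\begin{align*}
\theta_1(x,y,v)&=H(x,y)\wedge D(x,v)\wedge V(y,v)\wedge S(y)\wedge\eta(x,y),\\
\theta_2(x,z,v)&=V(x,z)\wedge D(x,v)\wedge H(z,v)\wedge S'(z)\wedge\eta'(x,z).
\end{align*}
The pair consists of $\prod_x\sum_y\sum_v[\theta_1]$ and $\prod_x\sum_z\sum_v[\theta_2]$. The single diagram is $\prod_x\sum_y\sum_z\sum_v[\theta_1\wedge\theta_2]$.

Restrict to $|H|=|V|=|D|=n$. In both cases the value vanishes unless $H$, $V$ and $D$ are graphs of functions. Let $f$ and $g$ be the first two. The value is then 1 if $D$ is the graph of $fg=gf$, the sets $S$ and $S'$ contain the images of $f$ and $g$, and $\eta(x,f(x))$ and $\eta'(x,g(x))$ always hold. Otherwise it is 0. Inserting the sign $(-1)^{|S|+|S'|}$ cancels the terms in which $f$ or $g$ is not onto. We can therefore count, for given numbers of tiles of each kind, the \emph{boards} on $[n]$: pairs of commuting permutations with tiles that satisfy $\eta$ and $\eta'$.

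Call an object a \emph{corner} if its south and west colors are both 0. Consider a board with exactly one corner $c$, and let $a$ and $b$ be the lengths of its cycles under $f$ and $g$. Since $f$ preserves south color 0, the object $f^i(c)$ has west color 0 iff it is $c$, that is, iff $a\mid i$. Since $g$ preserves whether the west color is 0, the same holds for $f^ig^j(c)$. Similarly, $f^ig^j(c)$ has south color 0 iff $b\mid j$. Thus $f^ig^j(c)=c$ iff $a\mid i$ and $b\mid j$. The orbit of $c$ is therefore a framed $a\times b$ tiling with opposite sides identified, and the rest is a board without corners. Conversely, any framed tiling and any board without corners combine in this way.

Use one indeterminate for each tile. Let $A_i$ be the exponential generating function of boards with $i$ corners, and let $R$ be the ordinary generating function of framed tilings of rectangles. We have shown that $A_1=RA_0$, and $A_0$ has constant term 1. We can thus compute $R$ up to degree $m^2$. Then $\til(m,\ell)$ is the sum of the coefficients with $m$ tiles of south color 0, $m$ tiles of west color 0, and $\ell$ input tiles.

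For the last claim, add $k-4$ summed variables to the single diagram and require each to equal a constant. Append the same $s-2$ of them to the arguments of every binary atom. The choice of the constant and the ground atoms that do not affect the value contribute a known factor.
\end{proof}

With two variables we cannot describe a grid directly. We place the grid in a finite field instead, and recover it from coefficients of a polynomial. The use of products of differences and of power sums over a field comes from the polynomial method \cite{Alo99}.

\begin{theorem}\label{thm:two}
Each of $\max\Sigma$, $\min\Sigma$, $\max\Pi$ and $\min\Pi$ is the prefix of a hard diagram.
\end{theorem}
\begin{proof}
Call a prime $p>3$ \emph{suitable} if the numbers $2^i3^j$ with $0\leq i,j\leq m$ are distinct modulo $p$. The product of their differences has $O(m^5)$ bits, so only $O(m^5)$ primes are unsuitable. Since $\til(m,\ell)\leq|{\cal T}|^{m^2}$, by Chinese remaindering it suffices to compute $\til(m,\ell)$ modulo suitable primes of polynomial size. Fix such a prime and let $N=p-1$.

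\paragraph{Tilings of a field:}
Add a \emph{blank} tile with four edges of color 0. A \emph{field tiling} puts a tile on each $u\in\mathbb{F}_p^*$, so that the east color at $u$ is the west color at $2u$ and the north color at $u$ is the south color at $3u$. A non-blank tile is a \emph{bottom} tile if its south color is 0, and a \emph{left} tile if its west color is 0. A vector $\nu$ of tile counts with sum $N$ is \emph{admissible} if the following hold:
\begin{itemize}
\item there are $m^2$ non-blank tiles, $m$ bottom tiles, $m$ left tiles, one tile that is both, and $\ell$ input tiles;
\item each color occurs equally often east and west, and equally often north and south.
\end{itemize}
We claim that there are exactly $N\cdot\til(m,\ell)$ field tilings with admissible counts.

For any $u$, a framed square can be placed on the sites $2^i3^ju$, $0\leq i,j<m$, with blanks elsewhere. Since $p$ is suitable, this is a field tiling, and it determines $u$ and the square. For the converse, start at a bottom tile and move east or west across nonzero edges. By (T2) we meet only bottom tiles. The order of 2 exceeds $m$, so the walk stops in both directions, and in the west it stops at the unique bottom left tile. If that tile is at $u$, the bottom tiles thus occupy $u,2u,\ldots,2^{m-1}u$, and only the last has east color 0. In the same way the left tiles occupy $u,3u,\ldots,3^{m-1}u$, and only the last has north color 0. Induction on $j$ using (T2) now shows that the tile at $2^i3^ju$ is non-blank, has east color 0 iff $i=m-1$, and has north color 0 iff $j=m-1$. These $m^2$ sites are distinct, so all others are blank. This proves the claim.

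\paragraph{From tilings to coefficients:}
Fix an admissible $\nu$ and a list $t_1,\ldots,t_N$ of tiles with these counts. Let the variable $u_i$ stand for the site of $t_i$. Form the list $(u_1,\ldots,u_N)$ and, for each color $c$, the two lists
\begin{align*}
&(2u_i:\ t_i\text{ has east color }c)\ \text{ followed by }\ (u_i:\ t_i\text{ has west color}\neq c),\\
&(3u_i:\ t_i\text{ has north color }c)\ \text{ followed by }\ (u_i:\ t_i\text{ has south color}\neq c).
\end{align*}
The number $q$ of lists is a constant, and by admissibility each has $N$ entries. Let $F$ be the product, over all lists and all ordered pairs of different positions in a list, of the difference of the two entries.

At a point of $(\mathbb{F}_p^*)^N$, the polynomial $F$ is nonzero iff every list enumerates $\mathbb{F}_p^*$. For the first list this says that each site has one tile. For the other lists it then says that multiplication by 2 maps the sites of east color $c$ onto those of west color $c$, and likewise for multiplication by 3. So $F$ is nonzero exactly at field tilings. There its value is $\Delta^q$, where $\Delta=\prod(a-b)\neq0$ and the product is over ordered pairs of distinct elements of $\mathbb{F}_p^*$. Hence, modulo $p$,
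\[ \sum_{u\in(\mathbb{F}_p^*)^N}F(u)=\Delta^q\prod_t\nu_t!\times\text{the number of field tilings with counts }\nu, \]
and the factor in front is invertible.

The sum of $u^d$ over $\mathbb{F}_p^*$ is $-1$ if $N\mid d$ and is 0 otherwise. Also, $N$ is even and $F$ has degree at most $4qN$ in each variable. The left side is therefore the sum of the coefficients in $F$ of the monomials
\begin{equation}\label{eq:mono}
\prod_iu_i^{j_iN},\qquad j_i\in\{0,\ldots,4q\}.
\end{equation}
Such a coefficient depends only on how many indices have each pair $(t_i,j_i)$, so there are polynomially many cases. As $F$ is homogeneous, we need only those with $N\sum_ij_i=\deg F$.

\paragraph{From coefficients to diagrams:}
Grouping the differences by their variables gives
\[ F=\prod_i\alpha_{t_i}u_i^{a_{t_i}}\ \prod_{i\neq i'}Q_{t_it_{i'}}(u_i,u_{i'}), \]
with fixed integers $\alpha_t,a_t$ and fixed homogeneous integer polynomials $Q_{tt'}$. We use a unary symbol that gives each object a \emph{kind}. A kind is either a pair $(t,j)$ or a \emph{monitor} with level $\varepsilon\in\{0,1\}$. For each $t,t'$ we use a binary symbol $M_{tt'}$ whose values are the monomials of $Q_{tt'}$.

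Define an integer $\sigma(x,y)$ as follows. If $x\neq y$ have kinds $(t,j)$ and $(t',j')$, it is the exponent of the first variable in $M_{tt'}(x,y)$, plus the exponent of the second variable in $M_{t't}(y,x)$, minus $j$. If $x$ has kind $(t,j)$ then $\sigma(x,x)=a_t-j$. If $x$ is a monitor then $\sigma(x,x)$ is its level. In all other cases $\sigma(x,y)=0$. With a constant $C\geq\max|\sigma|$, the four diagrams are
\[ \max_x\sum_y(C+\sigma),\qquad\min_x\sum_y(C-\sigma),\qquad\max_x\prod_y2^{\sigma},\qquad\min_x\prod_y2^{-\sigma}. \]
Each has value $\psi(\max_x\sum_y\sigma(x,y))$, where $\psi(v)$ is $Cn+v$, $Cn-v$, $2^v$ or $2^{-v}$ respectively.

Take $n=N+1$. By Lemma~\ref{lem:interp} we can prescribe the number of objects of each kind. After dividing by a multinomial coefficient, we may assume that object $i\leq N$ has kind $(t_i,j_i)$ and that the last object is a monitor of level $\varepsilon$. What remains is a polynomial in the weights of the values of the symbols $M_{tt'}$. Each ground instance that $\sigma$ does not consult contributes the sum of the weights of its symbol as a factor, and we divide these factors out. We then replace the weight of each monomial by its coefficient in $Q_{tt'}$, and multiply by $\prod_i\alpha_{t_i}$. The result is
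\[ G_\varepsilon=\sum_{d}F_d\,\psi\big(\max(\varepsilon,v_d)\big),\qquad v_d=\max_i\,(d_i-j_iN), \]
where $F_d$ is the coefficient of $\prod_iu_i^{d_i}$ in $F$.

Whenever $F_d\neq0$, the integers $d_i-j_iN$ sum to zero. Thus $v_d\geq0$, with equality only for the monomial (\ref{eq:mono}). Its coefficient is therefore $(G_1-G_0)/(\psi(1)-\psi(0))$.
\end{proof}

We can now assemble the classification.

\begin{theorem}\label{thm:main}
Consider a finite list of prefixes over $\{\max,\min,\Sigma,\Pi\}$, and GFODD Summation with $n$ in unary and predicate weights in the input. If every core is pairwise, except possibly one that equals $\Pi\Sigma\Sigma$, then every list of diagrams with these prefixes is liftable. Otherwise some list of diagrams with these prefixes is $\sP$-hard, and it uses only equality and unary and binary predicates.
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:easy}. For the second we use three simple facts. An unused leading sum multiplies the value by $n$. A new innermost variable $v$ with operator $\Sigma$ leaves the value unchanged if the leaves are multiplied by $[v=x]$, where $x$ is an existing variable. Finally, a diagram with the single leaf 1 has a known positive value. It therefore suffices to make one core, or two cores, hard and to use the leaf 1 for the other diagrams.

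Two cores $\Pi\Sigma\Sigma$ are covered by Theorem~\ref{thm:torus}. Otherwise some core is neither pairwise nor $\Pi\Sigma\Sigma$. If it has length two, apply Theorem~\ref{thm:two}. If it is longer and has two operators different from $\Sigma$, apply Theorem~\ref{thm:long}. The remaining cores are $\max\Sigma^j$ and $\min\Sigma^j$ with $j\geq2$, and $\Pi\Sigma^j$ with $j\geq3$. These follow from Theorems~\ref{thm:two} and~\ref{thm:torus} by adding innermost sums.
\end{proof}

\section{Discussion}

We have determined the aggregation prefixes for which weighted summation of fixed GFODDs is always liftable, assuming that $\sP$ has a function that is not computable in polynomial time. The number of variables does not decide the question. Maximizing over $x$ a sum over $y$ is already hard. In contrast, each object may choose two others and test any condition on the resulting triple, inside an arbitrary two-variable first order model. The classification is sharp at this point, since two such triples per object give hardness.

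Several questions remain. Our reductions use the weights as input, so the classification for the unweighted sum of \cite{HK15}, with $n$ as the only input, is established here only on its positive side. The classification also concerns prefixes, and a hard prefix can have many liftable diagrams. Nearly full diagrams are one such family, and it would be useful to know which other arrangements of atoms keep $\Pi\Sigma^{k-1}$ liftable.

The degree of the polynomial in Theorem~\ref{thm:easy} depends on the number of MSO types and is far too large for practice. Connected schemes are trees with a bounded number of identifications, so direct recurrences for them may be much faster. Finally, the two other problems proposed in \cite{HK15}, finding the best interpretation with $n$ objects and testing whether one diagram majorizes another, can also be posed for fixed diagrams. Our algorithm depends on cancellation and does not apply to them.

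\begin{thebibliography}{99}

\bibitem{Alo99} N. Alon. Combinatorial Nullstellensatz. \emph{Combinatorics, Probability and Computing}, 8, 1999.

\bibitem{ACP87} S. Arnborg, D. Corneil and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. \emph{SIAM Journal on Algebraic and Discrete Methods}, 8, 1987.

\bibitem{BVGS15} P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. In \emph{PODS}, 2015.

\bibitem{CE12} B. Courcelle and J. Engelfriet. \emph{Graph Structure and Monadic Second-Order Logic}. Cambridge University Press, 2012.

\bibitem{GJK18} V. Guti\'errez-Basulto, J. C. Jung and O. Ku\v{z}elka. Quantified Markov logic networks. In \emph{KR}, 2018. arXiv:1807.01183.

\bibitem{HK15} B. J. Hescott and R. Khardon. The complexity of reasoning with FODD and GFODD. \emph{Artificial Intelligence}, 229, 2015. arXiv:1407.1408.

\bibitem{JKK11} S. Joshi, K. Kersting and R. Khardon. Decision-theoretic planning with generalized first-order decision diagrams. \emph{Artificial Intelligence}, 175, 2011.

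\bibitem{JKTRF13} S. Joshi, R. Khardon, P. Tadepalli, A. Raghavan and A. Fern. Solving relational MDPs with exogenous events and additive rewards. In \emph{ECML PKDD}, 2013. arXiv:1306.6302.

\bibitem{KKVP16} S. M. Kazemi, A. Kimmig, G. Van den Broeck and D. Poole. New liftable classes for first-order probabilistic inference. In \emph{NIPS}, 2016.

\bibitem{KS17} R. Khardon and S. Sanner. Stochastic planning and lifted inference. arXiv:1701.01048, 2017.

\bibitem{KKKWW25} Q. Kuang, V. K\r{u}la, O. Ku\v{z}elka, Y. Wang and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.

\bibitem{KL18} A. Kuusisto and C. Lutz. Weighted model counting beyond two-variable logic. In \emph{LICS}, 2018. arXiv:1804.10185.

\bibitem{Kuz21} O. Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{Journal of Artificial Intelligence Research}, 70, 2021.

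\bibitem{Kuz26} O. Ku\v{z}elka. Unary functions, automorphisms, and unlabeled first-order model counting. arXiv:2608.30580, 2026.

\bibitem{Mak04} J. A. Makowsky. Algorithmic uses of the Feferman--Vaught theorem. \emph{Annals of Pure and Applied Logic}, 126, 2004.

\bibitem{RD06} M. Richardson and P. Domingos. Markov logic networks. \emph{Machine Learning}, 62, 2006.

\bibitem{RTL76} D. Rose, R. Tarjan and G. Lueker. Algorithmic aspects of vertex elimination on graphs. \emph{SIAM Journal on Computing}, 5, 1976.

\bibitem{Spe83} T. P. Speed. Cumulants and partition lattices. \emph{Australian Journal of Statistics}, 25, 1983.

\bibitem{Val79} L. G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing}, 8, 1979.

\bibitem{VdB11} G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{NIPS}, 2011.

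\bibitem{VMD14} G. Van den Broeck, W. Meert and A. Darwiche. Skolemization for weighted first-order model counting. In \emph{KR}, 2014.

\bibitem{WJK08} C. Wang, S. Joshi and R. Khardon. First order decision diagrams for relational MDPs. \emph{Journal of Artificial Intelligence Research}, 31, 2008.

\bibitem{ZWCWK26} K. Zou, Y. Wang, Y. Chang, Y. Wang and O. Ku\v{z}elka. Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties. arXiv:2612.00871, 2026.

\end{thebibliography}

\end{document}
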